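\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\mean}{mean}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Dynamic reinsurance via a stop-loss inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acciaio, Garcia Flores, Marini and Pammer showed that a Bass-type martingale minimizes the quadratic ceded risk when the target law of the terminal surplus is a monotone contraction of the original one. They deduced a quantile formulation of the constrained reinsurance problem over such targets. We give an elementary proof of both results, without optimal transport theory or martingale representation. One pathwise identity gives admissibility, and one inequality between stop-loss transforms gives optimality and uniqueness together. As the original argument implicitly does, we assume that the claim process, which has independent increments, is square-integrable and has no fixed jump times, and that the required initial capital is non-negative. With fixed jump times the statements can fail, but the same proof applies if the cost is the expected quadratic variation of the ceded martingale.
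\end{abstract}

\section{Introduction}\label{sect:intro}

An insurer who can adjust its reinsurance cover over time may use this freedom to shape the distribution of its surplus at a reporting date. Problems with terminal requirements of this kind are studied, for instance, in \cite{CES23,ALS24}. In \cite{AGMP26}, Acciaio, Garcia Flores, Marini and Pammer look for the strategy that meets such requirements with the smallest expected sum of squared ceded claims. Their Theorem~3.4 identifies the optimizer when the terminal law is prescribed and is the image of the original one under a non-decreasing $1$-Lipschitz map. Their Theorem~4.1 turns the constrained problem over such laws into a minimization over quantile functions. The optimizer is modelled on the construction of Bass \cite{Ba83} and its developments in martingale transport \cite{BBHK20,Ts24}.

The proof in \cite{AGMP26} uses the martingale isometry to pass to a static transport problem, which is then solved by Brenier's Theorem \cite{Br91}. When the aggregate claim has an atom, as in the Cram\'er--Lundberg model, that theorem has to be replaced by the optimality and uniqueness of the monotone coupling on the line; see \cite[Theorem~2.9]{Sa15}. Admissibility is inferred from bounds on the jumps of the candidate. One also needs to know that the candidate is the compensated sum of these jumps, a point left implicit there, for which the usual tool is martingale representation. Acciaio and Marini \cite[Section~7]{AM26} use that tool in their later study of Bass martingales with an additive reference process and a general initial law.

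In this paper, we keep the candidate and the isometry of \cite{AGMP26} and replace the rest of the argument by two short computations. For admissibility, we write down the retained claims and add them to the candidate. The current claim cancels, so the sum is predictable and is therefore the compensator. For optimality, we use the Lipschitz assumption, which in \cite{AGMP26} serves only for admissibility. It says that the \emph{ceded} loss is a non-decreasing function of the aggregate claim. Comparing stop-loss transforms then shows that the ceded loss has non-negative covariance with every feasible perturbation. Expanding a square gives optimality with a quadratic remainder, so uniqueness requires no analysis of equality cases.

The ingredients are classical. The comparison on level sets is the argument behind the Hardy--Littlewood rearrangement inequality \cite[Chapter~X]{HLP52}, applied here to the ceded loss instead of the whole loss. The expansion is the one that characterizes projections in a Hilbert space. For the link between monotone contractions and projections in convex order, see \cite{GJ20}, and for Hilbert-type arguments in that setting, see \cite{AJ25}. Our retention rule has the form of the integrand in the Clark--Ocone formula for Poisson functionals \cite{LP11}. None of these results is invoked in the proofs.

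Finally, we treat the constrained problem by a single argument, in which laws with and without a density need not be distinguished. Throughout, the claims are square-integrable and have no fixed jump times, and the targets require a non-negative initial capital. These assumptions are implicit in \cite{AGMP26}. Subsection~\ref{sec:assumptions} shows that the assumptions on the claims cannot be dropped, and explains what remains true with fixed jump times.

\paragraph{Notations.}
\begin{itemize}
\item $\Pcal_2(\RR)$ is the set of laws on $\RR$ with finite second moment, and $X\sim\nu$ means that $X$ has law $\nu$. The translate of $\nu$ with mean zero is $\hat\nu$.
\item $F_\xi$ is the distribution function of a law or random variable $\xi$, and $Q_\xi(u):=\inf\{x:F_\xi(x)\geq u\}$, $u\in(0,1]$, is its \emph{left-continuous} quantile function.
\item For a c\`adl\`ag process $X$, we set $\Delta X_t:=X_t-X_{t-}$, with $X_{0-}:=X_0$. A non-decreasing process is called pure-jump if $X_t=\sum_{0<s\leq t}\Delta X_s$ for all $t$.
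\end{itemize}

\section{Background on Martingales and Quantile Functions}\label{sect:background}

We list here the textbook facts on which the proofs rely. Processes are indexed by $[0,T]$, and the filtration satisfies the usual conditions.

Let $X$ be adapted, c\`adl\`ag, non-decreasing and integrable, with $X_0=0$. Its compensator is the unique predictable c\`adl\`ag process $A$ of finite variation such that $A_0=0$ and $A-X$ is a martingale. It is non-decreasing; see \cite[Theorems~I.3.17 and I.3.18]{JS03}.

For a c\`adl\`ag martingale $L$ of finite variation with $L_0=0$, the martingale isometry reads
\begin{equation}\label{isometry}
\EE[L_T^2]=\EE\Big[\sum_{t\leq T}|\Delta L_t|^2\Big]\quad\text{in }[0,\infty];
\end{equation}
see \cite[Section~II.6]{Pr05}. The two theorems need only the case in which the total variation $V$ of $L$ is square-integrable, and this case follows from dominated convergence. Indeed, along dyadic partitions, the sum of the squared increments of $L$ has expectation $\EE[L_T^2]$, is at most $V^2$, and tends to the sum of the squared jumps.

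Under Lebesgue measure on $(0,1]$, the function $Q_X$ has the law of $X$. Conversely, a non-decreasing left-continuous function on $(0,1]$ is the quantile function of its own law. Since $Q_X(F_X(x))\leq x$ and $F_X(Q_X(u))\geq u$, we have $Q_X\circ F_X\circ Q_X=Q_X$ on $(0,1)$. Hence, with or without atoms,
\begin{equation}\label{inversion}
Q_X(F_X(X))=X\quad\text{a.s.}
\end{equation}

\section{Reinsurance strategies and prescribed terminal laws}\label{sect:prescribed}

We first recall the model of \cite{AGMP26} and its prescribed-law problem. We then solve this problem and discuss the assumptions on the claims.

\subsection{The surplus process and its admissible modifications}

The cumulative claims form a non-decreasing pure-jump process $S$ with independent increments. With $a(t):=\EE[S_t]$, the surplus before reinsurance is
\[
U_t=u_0+g(t)+M_t,\qquad M_t:=a(t)-S_t,
\]
where $u_0\geq0$ and $g$ are deterministic. We write $(\Fcal_t)$ for the usual augmentation of the filtration of $M$. Our assumption on the claims is
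\begin{equation}\label{H}\tag{H}
\EE[S_T^2]<\infty\qquad\text{and}\qquad a\text{ is continuous}.
\end{equation}
As $\Delta a(t)=\EE[\Delta S_t]$, the second condition means that $S$ has no fixed jump times. The jump activity may be infinite, and the increments need not be stationary.

\begin{definition}[Admissible strategy, \cite{AGMP26}]
A reinsured surplus $U^R$ is admissible if
\[
U^R_t=u_0^R+g^R(t)+M^R_t,\qquad M^R=A^R-S^R,\qquad g^R=g-h,
\]
where $u^R_0\geq0$ is a constant, the retained claims $S^R$ form an adapted non-decreasing pure-jump process with compensator $A^R$, and almost surely
\begin{equation}\label{jumps}
0\leq\Delta S^R_t\leq\Delta S_t\quad\text{for all }t\in[0,T].
\end{equation}
The surcharge $h$ is a given deterministic function, which may depend on the law of $(S,S^R)$.
\end{definition}

\subsection{The prescribed-law problem}

For $\nu\in\Pcal_2(\RR)$, the problem is\footnote{In \cite{AGMP26} the sum is printed outside the expectation. We place it inside, in agreement with the proof given there.}
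\begin{equation}\label{Pb1}
\inf_{\substack{U^R\text{ admissible}\\ U^R_T\sim\nu}}J(U^R),\qquad
J(U^R):=\EE\Big[\sum_{t\leq T}|\Delta S_t-\Delta S^R_t|^2\Big].
\end{equation}
Since $M^R_T$ is centered, the constraint amounts to $u_0^R=\mean(\nu)-g^R(T)$ and $M^R_T\sim\hat\nu$.

Following \cite{AGMP26}, we express the cost through terminal values. The processes $A^R$ and $a-A^R$ are non-decreasing, being the compensators of $S^R$ and $S-S^R$. Under \eqref{H} their sum is continuous, so each of them is continuous. Thus the martingale $M^R-M=(S-S^R)-(a-A^R)$ has jumps $\Delta S-\Delta S^R$ and total variation at most $S_T+a(T)$, and \eqref{isometry} gives
\begin{equation}\label{cost}
J(U^R)=\EE\big[|M^R_T-M_T|^2\big].
\end{equation}

\subsection{Elementary solution of the prescribed-law problem}

The next statement is \cite[Theorem~3.4]{AGMP26}, supplemented by the estimate \eqref{remainder}.

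\begin{theorem}\label{thm1}
Assume \eqref{H}, and let $F:\RR\to\RR$ be non-decreasing and $1$-Lipschitz with $F(M_T)\sim\nu$. Set
\[
\hat F:=F-\mean(\nu),\qquad \hat M^R_t:=\EE[\hat F(M_T)\mid M_t],\qquad \hat u^R_0:=\mean(\nu)-g^R(T).
\]
Provided that $\hat u_0^R\geq0$, the process $\hat U^R:=\hat u^R_0+g^R+\hat M^R$ is the unique optimizer of \eqref{Pb1}. More precisely, every admissible $U^R$ with $U^R_T\sim\nu$ satisfies
\begin{equation}\label{remainder}
J(U^R)\geq J(\hat U^R)+\EE\big[|M^R_T-\hat M^R_T|^2\big].
\end{equation}
\end{theorem}

It is convenient to work with losses. We put
\[
f(x):=-\hat F(a(T)-x),\qquad I(x):=x-a(T)-f(x).
\]
The assumption on $F$ says that both $f$ and $I$ are non-decreasing and $1$-Lipschitz. They describe the centered retained and ceded losses:
\[
f(S_T)=-\hat M^R_T,\qquad I(S_T)=\hat M^R_T-M_T.
\]

\begin{proof}[Proof of Theorem~\ref{thm1}]
\emph{Admissibility.} The function $v(t,x):=\EE[f(x+S_T-S_t)]$ is non-decreasing in $x$, and
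\[
|v(t,x)-v(s,y)|\leq|x-y|+|a(t)-a(s)|.
\]
By independence of the increments, $\EE[\hat F(M_T)\mid\Fcal_t]=-v(t,S_t)$, which is a function of $M_t$. So $\hat M^R_t=-v(t,S_t)$ is a martingale starting at $0$, and the bound above makes it c\`adl\`ag and of finite variation. Define
\[
\hat S^R_t:=\sum_{0<s\leq t}\big(v(s,S_s)-v(s,S_{s-})\big).
\]
Each term lies in $[0,\Delta S_s]$, so $\hat S^R$ is an adapted non-decreasing pure-jump process satisfying \eqref{jumps}. Moreover,
\begin{equation}\label{predictable}
\hat M^R_t+\hat S^R_t=\hat S^R_{t-}-v(t,S_{t-}).
\end{equation}
The left-hand side is c\`adl\`ag and of finite variation. The right-hand side is predictable, being a Borel function of time and of left-continuous adapted processes. Hence \eqref{predictable} is the compensator of $\hat S^R$. Thus $\hat U^R$ is admissible, and $\hat U^R_T=F(M_T)\sim\nu$.

\emph{Optimality and uniqueness.} Let $U^R$ be admissible with $U^R_T\sim\nu$. Then $Y:=-M^R_T$ has the same law as $f(S_T)$. Since $f$ is non-decreasing, for every $x\geq0$,
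\begin{equation}\label{stoploss}
\begin{aligned}
\EE\big[(Y-f(x))\one_{\{S_T>x\}}\big]&\leq\EE\big[(Y-f(x))^+\big]\\
&=\EE\big[(f(S_T)-f(x))^+\big]=\EE\big[(f(S_T)-f(x))\one_{\{S_T>x\}}\big].
\end{aligned}
\end{equation}
In other words, the centered variable $D:=f(S_T)-Y=M^R_T-\hat M^R_T$ satisfies $\EE[D\one_{\{S_T>x\}}]\geq0$. Since $I$ is non-decreasing,
\[
\EE[D\,I(S_T)]=\EE\big[D\,(I(S_T)-I(0))\big]=\int_0^\infty\EE\big[D\one_{\{S_T>x\}}\big]\,dI(x)\geq0,
\]
where Fubini's Theorem applies because $\EE[|D|S_T]<\infty$. By \eqref{cost},
\[
J(U^R)=\EE\big[(I(S_T)+D)^2\big]\geq\EE[I(S_T)^2]+\EE[D^2]=J(\hat U^R)+\EE[D^2],
\]
which is \eqref{remainder}. If $U^R$ is optimal, then $D=0$ a.s., so the martingales $M^R$ and $\hat M^R$ coincide. As $\Delta S^R=-\Delta M^R$, the strategies coincide as well.
\end{proof}

\begin{remark}[Targets in convex order]
If the law of $U_T^R$ is only dominated by $\nu$ in convex order, then $D$ is still centered, and the first equality in \eqref{stoploss} becomes ``$\leq$''. Hence \eqref{remainder} still holds, and $\hat U^R$ remains the unique optimizer in this larger class. This is the dynamic counterpart of the projection property in \cite{GJ20}.
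\end{remark}

\subsection{The assumptions on the claim process}\label{sec:assumptions}

Square-integrability, which is required of the reference process in \cite[Section~3.2]{AGMP26}, only rules out a degenerate case. If $a$ is continuous and $\EE[S_T^2]=\infty$, then \eqref{cost} holds in $[0,\infty]$, and every strategy with terminal law in $\Pcal_2(\RR)$ has infinite cost.

The absence of fixed jump times is not listed among the hypotheses of \cite{AGMP26}, but it underlies the identity \eqref{cost}, with which the proof there begins. Without it, the statement itself can fail.

\begin{example}\label{ex:fixed}
Let $T=3$ and $g=h=0$. Independent claims of sizes $3,4,4$ occur at times $1,2,3$ with probabilities $\frac34,\frac12,\frac12$, respectively. Take
\[
F(x):=1-\min\{(a(T)-x-3)^+,1\}.
\]
Then $\hat M^R_T=\frac34-\one_E$, where $E$ is the event that at least one of the last two claims occurs. This event has probability $\frac34$.

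At each date, the amount retained from a claim must equal the difference between the values of $M^R$ without and with that claim. So only one strategy has martingale part $\hat M^R$. It retains nothing from the first claim and the amount $\frac12$ from the second. From the third it retains $1$ if the second did not occur, and nothing otherwise. Its cost is
\[
\tfrac34\cdot3^2+\tfrac12\cdot\big(\tfrac72\big)^2+\tfrac14\cdot3^2+\tfrac14\cdot4^2=19+\tfrac18.
\]
Retaining $1$ from the first claim and nothing from the others gives the same terminal law, at the smaller cost $\frac34\cdot2^2+\frac12\cdot4^2+\frac12\cdot4^2=19$.
\end{example}

\begin{remark}[Claims at fixed times]
The introduction of \cite{AGMP26} describes the cost as a quadratic variation. Suppose accordingly that $J$ is replaced by $\EE[\sum_{t\leq T}|\Delta M^R_t-\Delta M_t|^2]$, which agrees with $J$ under \eqref{H}. Then \eqref{cost} follows directly from \eqref{isometry}. Apart from \eqref{cost}, we use the continuity of $a$ only to recover $S^R$ from $M^R$. With this cost, Theorem~\ref{thm1} and Theorem~\ref{thm2} below therefore hold for every square-integrable $S$, with the same proofs, uniqueness being understood for the martingale part.
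\end{remark}

\section{The Constrained Problem and its Quantile Formulation}\label{sect:main}

We now let the terminal law vary. As in \cite{AGMP26}, it ranges over $\Acal_c:=\Acal\cap\Ccal$, where
\[
\Acal:=\{\nu\in\Pcal_2(\RR):F(M_T)\sim\nu\text{ for some non-decreasing $1$-Lipschitz }F\}
\]
and $\Ccal$ is the set of laws satisfying the constraints. We do not assume that $\Ccal$ is convex or closed. The condition $\hat u^R_0\geq0$ is counted among the constraints. When $h(T)$ depends on the strategy only through the law of $M^R_T$, as in the applications of \cite{AGMP26}, this discards only laws that no admissible strategy attains. The problem is
\begin{equation}\label{Pb2}
\inf_{\nu\in\Acal_c}\ \inf_{\substack{U^R\text{ admissible}\\U^R_T\sim\nu}}J(U^R).
\end{equation}

Write $q:=Q_{M_T}$, which is finite on $(0,1]$ because $M_T\leq a(T)$. Let $\Qcal$ be the set of square-integrable functions $Q:(0,1]\to\RR$ with $\int_0^1Q(u)\,du=0$ and
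\begin{equation}\label{increments}
0\leq Q(w)-Q(u)\leq q(w)-q(u),\qquad 0<u<w\leq1.
\end{equation}
Let $\Qcal_c$ consist of those $Q\in\Qcal$ that are compatible with the constraints, meaning that the law of $m+Q$ belongs to $\Ccal$ for some $m\in\RR$. The following statement contains \cite[Theorem~4.1]{AGMP26}.

\begin{theorem}[Solution of the constrained problem]\label{thm2}
Assume \eqref{H}. Then \eqref{Pb2} has the same value as
\begin{equation}\label{Pb3}
\inf_{Q\in\Qcal_c}\int_0^1|Q(u)-q(u)|^2\,du,
\end{equation}
and the formula
\begin{equation}\label{formula}
\hat M^R_t=\EE\big[\hat Q(F_{M_T}(M_T))\mid M_t\big]
\end{equation}
defines a bijection from the optimizers $\hat Q$ of \eqref{Pb3} onto the martingale parts of the optimizers of \eqref{Pb2}. In particular, there is exactly one optimal martingale part if and only if \eqref{Pb3} has exactly one optimizer.
\end{theorem}

\begin{remark}
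Quantile functions are right-continuous in \cite{AGMP26}. The two versions determine each other and agree almost everywhere, so the choice does not affect \eqref{Pb3}. In \eqref{formula}, however, the left-continuous version is needed: for a Poisson process $S$, the right-continuous one would give $q(F_{M_T}(M_T))=M_T+1$ on $\{S_T\geq1\}$. The variables in \eqref{increments} are ordered as in \cite[(8)]{AGMP26}; their order is reversed by a misprint in \cite[Theorem~4.1]{AGMP26}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $\nu\in\Acal_c$, with associated map $F$. The function $\hat F\circ q$ is non-decreasing, left-continuous and has law $\hat\nu$. Thus $Q_{\hat\nu}=\hat F\circ q$, and this function lies in $\Qcal_c$. Using \eqref{inversion}, we obtain
\[
\hat F(M_T)=Q_{\hat\nu}(F_{M_T}(M_T))\ \text{ a.s.},\qquad
\EE\big[|\hat F(M_T)-M_T|^2\big]=\int_0^1|Q_{\hat\nu}(u)-q(u)|^2\,du.
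\]
By Theorem~\ref{thm1}, this integral is the value of the inner problem in \eqref{Pb2}, and the only optimal martingale part for that problem is \eqref{formula} with $\hat Q=Q_{\hat\nu}$. This martingale determines $\hat Q$, which is the quantile function of its terminal value.

It remains to check that $\nu\mapsto Q_{\hat\nu}$ maps $\Acal_c$ onto $\Qcal_c$. Given $Q\in\Qcal_c$ and a corresponding $m$, we use a monotone form of McShane's extension formula \cite{Mc34}:
\[
G(x):=\inf_{u\in(0,1]}\big\{Q(u)+(x-q(u))^+\big\}.
\]
Condition \eqref{increments} says that $Q(w)\leq Q(u)+(q(w)-q(u))^+$ for all $u,w$, so $G\circ q=Q$. As an infimum of non-decreasing $1$-Lipschitz functions that is finite at some point, $G$ is finite, non-decreasing and $1$-Lipschitz. Hence the law $\nu$ of $m+G(M_T)$ belongs to $\Acal_c$, and $Q_{\hat\nu}=Q$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGMP26} B.~Acciaio, B.~Garcia Flores, A.~Marini and G.~Pammer. Dynamic reinsurance via martingale transport. arXiv:2601.10375, 2026. Numbering refers to the version dated September 2026.

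\bibitem{AM26} B.~Acciaio and A.~Marini. Fixed points for the $q$-Bass martingale: existence, stability, and convergence. arXiv:2609.07351, 2026.

\bibitem{AJ25} A.~Alfonsi and B.~Jourdain. Wasserstein projections in the convex order: regularity and characterization in the quadratic Gaussian case. arXiv:2506.23981, 2025.

\bibitem{ALS24} B.~Avanzi, H.~Lau and M.~Steffensen. Optimal reinsurance design under solvency constraints. \emph{Scand. Actuar. J.} 2024(4), 383--416.

\bibitem{BBHK20} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann and S.~K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.} 48 (2020), 2258--2289.

\bibitem{Ba83} R.~F.~Bass. Skorokhod imbedding via stochastic integrals. In \emph{S\'eminaire de Probabilit\'es XVII}, Lecture Notes in Math. 986, Springer, 1983, 221--224.

\bibitem{Br91} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44 (1991), 375--417.

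\bibitem{CES23} K.~Colaneri, J.~Eisenberg and B.~Salterini. Some optimisation problems in insurance with a terminal distribution constraint. \emph{Scand. Actuar. J.} 2023(7), 655--678.

\bibitem{GJ20} N.~Gozlan and N.~Juillet. On a mixture of Brenier and Strassen theorems. \emph{Proc. Lond. Math. Soc.} 120 (2020), 434--463.

\bibitem{HLP52} G.~H.~Hardy, J.~E.~Littlewood and G.~P\'olya. \emph{Inequalities}. 2nd ed., Cambridge University Press, 1952.

\bibitem{JS03} J.~Jacod and A.~N.~Shiryaev. \emph{Limit Theorems for Stochastic Processes}. 2nd ed., Springer, 2003.

\bibitem{LP11} G.~Last and M.~D.~Penrose. Martingale representation for Poisson processes with applications to minimal variance hedging. \emph{Stochastic Process. Appl.} 121 (2011), 1588--1606.

\bibitem{Mc34} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40 (1934), 837--842.

\bibitem{Pr05} P.~E.~Protter. \emph{Stochastic Integration and Differential Equations}. 2nd ed., Springer, 2005.

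\bibitem{Sa15} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem{Ts24} B.~Tschiderer. $q$-Bass martingales. Preprint, 2024.

\end{thebibliography}
\end{document}
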